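# Linear convergence of BFGS-type methods without a Lipschitz gradient: a sharp growth threshold

Claude

*Autonomous unpublished manuscript*

*Keywords:* BFGS method; modified quasi-Newton equation; R-linear convergence; non-Lipschitz gradient; $\ell_p$ regression

**Abstract.** Modified quasi-Newton equations correct the secant curvature by a term built from function values. For a convex $C^1$ function, this term is uniformly a proper fraction of the secant curvature exactly when the first order Taylor remainder grows, at every point and scale, between two powers $1<p\le 2\le q<\infty$. The Hessian of such a function may be both unbounded and singular. We prove that if the level sets are bounded and $1/(p-1)-1/(q-1)<2$, then the BFGS method and its safeguarded function-value rescalings, with Wolfe steps, converge R-linearly from any start. The rate depends only on the dimension, the growth constants and the parameters of the algorithm. This covers full-rank $\ell_p$ regression for $4/3<p<\infty$, with a rate independent of the data. Whenever $1/(p-1)-1/(q-1)>2$, we construct a function of four variables in the class on which BFGS with exact line searches does not converge linearly.

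## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex and continuously differentiable, with gradient $g$, and consider the problem

$$\min f(x).$$

Write $f_k=f(x_k)$ and $g_k=g(x_k)$. A quasi-Newton (QN) method keeps a symmetric positive definite (SPD) matrix $B_k=H_k^{-1}$ and sets $x_{k+1}=x_k+s_k$, where $s_k=-\alpha_kH_kg_k$. The steplength $\alpha_k>0$ satisfies the Wolfe conditions

$$f_{k+1}\le f_k+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2g_k^Ts_k,\qquad 0<c_1<c_2<1. \tag{1}$$

The secant equation $B_{k+1}s_k=y_k$, with $y_k=g_{k+1}-g_k$, ignores function values. Several authors bring them in through

$$\psi_k=2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k. \tag{2}$$

With the correction taken along $y_k$ and a safeguard $\eta\in(0,1)$, the modified equation reads

$$B_{k+1}s_k=\beta_ky_k,\qquad \beta_k=\max\{\eta,\ 1+\vartheta\psi_k/s_k^Ty_k\}, \tag{3}$$

and the corresponding update is

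$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\beta_k\frac{y_ky_k^T}{s_k^Ty_k}. \tag{4}$$

Here $\vartheta=0$ gives BFGS. The coefficient $\vartheta=1$ occurs in Yuan [1] and Wei et al. [2], and $\vartheta=3$ in Zhang et al. [3]. Biglari et al. [4] derived $\vartheta=2$ from a fourth order tensor model. They called the method MBFGS-T and analyzed it for Hessians bounded above and below.

Such bounds underlie the classical theory. Powell [5] proved convergence of BFGS on convex functions with bounded Hessian, and uniform convexity gives an R-linear rate (see [6]). Recently Ding et al. [7] obtained, for Lipschitz gradients, the rate $O(1/k)$ on bounded level sets and a linear rate under the Polyak–Łojasiewicz inequality. Jin and Mokhtari [8] proved a linear rate under strong self-concordance. Jin et al. [9] did so for powers $\|Px-d\|^q$, $q\ge4$, with zero residual and the exact initial Hessian, in which case the iterates stay on a line. Guo and Lewis [10] and Xie [11] proved convergence for certain structured nonsmooth convex functions. None of these results gives a linear rate for general $\ell_p$ regression, whose curvature becomes infinite on hyperplanes when $p<2$.

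In this paper we use the correction (2) to measure how far $f$ is from a quadratic, in place of bounds on the Hessian. This leads to the following class. Put

$$D_x(v)=f(x+v)-f(x)-g(x)^Tv.$$

We say that $f$ is *of type* $(p,q)$, where $1<p\le2\le q<\infty$, if there is $K\ge1$ such that

$$K^{-1}|r|^qD_x(v)\le D_x(rv)\le K|r|^pD_x(v)\qquad (x,v\in\mathbb R^n,\ |r|\le1). \tag{5}$$

For such functions with bounded level sets, we prove that all the methods above converge R-linearly if

$$\frac1{p-1}-\frac1{q-1}<2. \tag{6}$$

For every pair $(p,q)$ with the opposite strict inequality, we show that BFGS can fail to converge linearly.

Section 2 derives (5) from the modified QN equation, and Section 3 collects properties of the update. Section 4 proves linear convergence, Section 5 shows that the threshold is sharp, and Section 6 concludes.

## 2. Derivation of the growth condition

For two points $x$ and $x+s$, let $y=g(x+s)-g(x)$ and define $\psi$ as in (2). Then

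$$s^Ty=D_x(s)+D_{x+s}(-s),\qquad \psi=s^Ty-2D_x(s).$$

Convexity therefore gives $|\psi|\le s^Ty$, so that $\eta\le\beta_k\le1+\vartheta$ in (3). Quadratics have $\psi=0$. Condition (5) describes the functions for which the convexity bound holds with a uniform margin.

**Proposition 1.** *If $|\psi|\le\tau s^Ty$ for all pairs of points, with $0\le\tau<1$, then $f$ is of type $(p,q)=(2/(1+\tau),2/(1-\tau))$. This pair satisfies (6) exactly when $\tau<\sqrt2-1$. Conversely, a function of any type $(p,q)$ satisfies such a bound for some $\tau<1$.*

**Proof.** For $h(r)=D_x(rv)$ and $r>0$, the bound says that $ph\le rh'\le qh$. Integration gives $r^qh(1)\le h(r)\le r^ph(1)$ on $[0,1]$. Negative $r$ are covered by

$$D_x(-v)\le D_{x+v}(-2v)\le2^qD_{x+v}(-v)\le2^q(q-1)D_x(v).$$

The left side of (6) equals $4\tau/(1-\tau^2)$, which gives the stated range of $\tau$.

Conversely, convexity and (5) imply

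$$s^Ty\le D_x(2s)\le2^qKD_x(s). \tag{7}$$

Thus $\psi\le(1-2^{1-q}/K)s^Ty$, and exchanging the two points changes the sign of $\psi$. □

We write $X\asymp Y$ when each side is at most a constant multiple of the other.

**Proposition 2.** *Condition (5) is preserved, with the same $K$, by sums, affine substitutions, decreasing $p$ and increasing $q$. For $a>1$, the power $\|x\|^a$ of the Euclidean norm is of type $(\min\{a,2\},\max\{a,2\})$, with $K$ depending only on $a$. A convex polynomial of degree at most $q$ is of type $(2,q)$.*

**Proof.** The first assertion is immediate. For the second, let $v\neq0$ and $d=\|x\|+\|v\|$. On $[0,1]$ we have $\|x+rv\|\le d$, and the set where $\|x+rv\|\le hd$ has measure at most $8h$. Since $a-2>-1$, it follows that

$$\int_0^1(1-r)\min\{\varrho,\|x+rv\|\}^{a-2}\,dr\asymp\min\{\varrho,\|x\|+\|v\|\}^{a-2},\qquad 0<\varrho\le\infty, \tag{8}$$

with constants depending only on $a$. Taking $\varrho=\infty$ gives $D_x(v)\asymp(\|x\|+\|v\|)^{a-2}\|v\|^2$, which implies (5).

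For a polynomial, let $\sum_j\phi_jr^j\ge0$ be the second derivative of $r\mapsto f(x+rv)$. Equivalence of norms on polynomials of degree at most $q-2$ gives $D_x(rv)\asymp r^2\sum_j|\phi_j||r|^j$. □

## 3. Properties of the modified QN methods

Sections 3 and 4 use the following assumption.

**Assumption 1.** (i) The function $f$ is convex and $C^1$, has bounded level sets, and is of type $(p,q)$.

(ii) The matrix $B_0$ is SPD, the steps satisfy (1), and the update is (4) with $0<\underline\beta\le\beta_k\le\bar\beta$.

Positive constants $c,C$ may change from line to line. They depend only on $n,p,q,K,c_1,c_2,\underline\beta,\bar\beta$. We write $X[v]=v^TXv$ and use $\preceq$ for the order of quadratic forms. Let $x^*$ be the minimizer and $\Delta_k=f_k-f(x^*)$. Only indices with $g_k\ne0$ are considered. Put

$$\gamma=2/p-1,\qquad \mu=1-2/q.$$

Both numbers lie in $[0,1)$, and (6) is equivalent to $\gamma(2+\mu)<1$.

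### 3.1. A substitute for the Hessian

The next lemma assigns a curvature matrix to each point and each scale $t$ of function values. Its last assertion is a form of the engulfing property from Monge–Ampère theory (see [12]).

**Lemma 3.** *There are SPD matrices $M_x(t)$, $t>0$, such that*

$$M_x(t)[v]\le t\ \Longrightarrow\ D_x(v)\le t\ \Longrightarrow\ M_x(t)[v]\le Ct, \tag{9}$$

$$c(t/t')^{\mu}M_x(t')\preceq M_x(t)\preceq C(t'/t)^{\gamma}M_x(t')\qquad(t\le t'). \tag{10}$$

*If $D_x(z-x)\le t$, then*

$$M_z(t)\asymp M_x(t),\qquad M_x(t)^{-1}[g(z)-g(x)]\le Ct. \tag{11}$$

**Proof.** If $D_x(v)=0$ with $v\ne0$, then (5) makes $f$ affine on a line, contradicting bounded level sets. Hence $Z_x(t)=\{v:D_x(v)\le t\}$ is a convex body with $0$ in its interior, and $-Z_x(t)\subset KZ_x(t)$.

By John's theorem, the symmetric body $Z_x(t)\cap(-Z_x(t))$ contains a centered ellipsoid whose $\sqrt n$-fold dilate contains the body. Writing this ellipsoid as $\{M_x(t)[v]\le t\}$ gives (9). By (5),

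$$c(t'/t)^{1/q}Z_x(t)\subset Z_x(t')\subset C(t'/t)^{1/p}Z_x(t),$$

which gives (10).

Let $z=x+u$. Convexity and (5) give $D_x(u\pm v)\le C(D_x(u)+D_x(v))$. Moreover

$$D_z(v)+D_z(-v)\le D_x(u+v)+D_x(u-v),\qquad (g(z)-g(x))^Tv\le D_x(u+v).$$

These prove $Z_x(t)\subset Z_z(Ct)$ and the gradient bound. By (7), $D_z(-u)\le Ct$, so also $Z_z(t)\subset Z_x(Ct)$. □

We abbreviate $D_{x_k}$ and $M_{x_k}$ to $D_k$ and $M_k$.

### 3.2. The update

Put $\delta_k=-g_k^Ts_k$ and $\lambda_k=H_k[g_k]$. From (1) and (7),

$$c_1\delta_k\le f_k-f_{k+1},\qquad D_k(s_k)\le\delta_k,\qquad (1-c_2)\delta_k\le s_k^Ty_k\le C\delta_k. \tag{12}$$

Consequently (9) and (11) give

$$y_ky_k^T/\delta_k\preceq CM_k(\delta_k),\qquad s_ks_k^T/\delta_k\preceq CM_k(\delta_k)^{-1}. \tag{13}$$

Alongside $B_k$ we follow the positive semidefinite matrix

$$J_k=H_k-H_kg_kg_k^TH_k/\lambda_k,\qquad J_kg_k=0,$$

which appears, for exact line searches, in Powell [13]. We also need the two matrices with their rank-one reductions applied:

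$$B'_{k+1}=B_k-\frac{g_kg_k^T}{\lambda_k},\qquad J'_{k+1}[\xi]=\min_{r\in\mathbb R}\{J_k[\xi+ry_k]+r^2\delta_k\}.$$

Note that $0\preceq B'_{k+1}\preceq B_{k+1}$, $B'_{k+1}s_k=0$ and $J'_{k+1}[y_k]\le\delta_k$. Define block diagonal forms on $\mathbb R^{2n}$ by

$$Q_k=B_k\oplus J_k,\qquad Q'_k=B'_k\oplus J'_k,\qquad S_k=(y_ky_k^T\oplus s_ks_k^T)/\delta_k.$$

**Lemma 4.** *If $v'-v$ is a multiple of $s_k$, then*

$$B_{k+1}[v']=B_k[v]-\frac{(g_k^Tv)^2}{\lambda_k}+\beta_k\frac{(y_k^Tv')^2}{s_k^Ty_k}. \tag{14}$$

*Furthermore,*

$$Q'_{k+1}\preceq Q_k,\qquad Q_{k+1}\preceq Q_k+CS_k,\qquad Q_{k+1}\preceq C(Q'_{k+1}+S_k), \tag{15}$$

$$\lambda_{k+1}\le C(J_k[y_k]+\delta_k), \tag{16}$$

*and every $u$ with $g_k^Tu=-1$ satisfies*

$$s_ks_k^T/\delta_k^2\preceq2uu^T+2B_k[u]J_k. \tag{17}$$

**Proof.** Omit the index $k$ from $s,y,\delta,\beta$. Since $B_{k+1}=B'_{k+1}+\beta yy^T/s^Ty$, we obtain (14) and the first blocks of (15).

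The inverse form of (4) gives

$$H_{k+1}[\xi]=J_k\Big[\xi-\frac{s^T\xi}{s^Ty}y\Big]+\frac{(s^T\xi)^2}{\beta s^Ty},$$

because $H_k$ and $J_k$ agree on vectors orthogonal to $s$. Taking $\xi=g_{k+1}$ and using (12) proves (16). Applying the formula to $\xi+(s^T\xi/\delta)g_{k+1}$ gives

$$J_{k+1}[\xi]\le J_k[\xi]+\frac{s^Ty}{\beta\delta^2}(s^T\xi)^2.$$

Now replace $\xi$ by $\xi+rg_{k+1}$. The left side is unchanged, and $|s^Tg_{k+1}|\le C\delta$, so

$$J_{k+1}[\xi]\le C\big(J_k[\xi+ry]+r^2\delta+(s^T\xi)^2/\delta\big).$$

These two inequalities complete (15).

Finally, $s/\delta=u-J_kB_ku$ and $(\xi^TJ_kB_ku)^2\le J_k[\xi]B_k[u]$, which proves (17). □

Identity (14) is Powell's trace recurrence [5], applied to a single moving vector.

### 3.3. The attainable decrease

For $R>0$ define

$$t_k(R)=\max_v\{f_k-f(x_k+v)-B_k[v]/R\}.$$

Then $0<t_k(R)\le\Delta_k$, and $t_k$ is nondecreasing. Replacing $v$ by $rv$ shows that $t_k(rR)\ge rt_k(R)$ for $0<r\le1$. Hence $t_k(R)/R$ is nonincreasing and $t_k$ is continuous.

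**Lemma 5.** *Let $t=t_k(R)$, and for a vector $v$ put $\ell=-g_k^Tv$.*

(i) *If $v$ is the maximizer, then $t\le\ell\le Ct$, $D_k(v)\le Ct$ and $B_k[v]\le CRt$.*

(ii) *If $f(x_k+v)\le f_k$ and $B_k[v]\le\kappa R(M_k(t)[v]+t+\ell)$ with $\kappa\ge1$, then $\ell\le C\kappa^{1/(1-\gamma)}t$.*

**Proof.** (i) We have $t=\ell-D_k(v)-B_k[v]/R$. Testing $rv$ with $r=(2K)^{-1/(p-1)}$ gives $t\ge r\ell-Kr^p\ell=r\ell/2$.

(ii) If $M_k(t)[w]+B_k[w]/R=t$, then (9) and the definition of $t$ give $|g_k^Tw|\le3t$. By homogeneity,

$$\ell^2\le9t\,(M_k(t)[v]+B_k[v]/R).$$

We may suppose that $\ell\ge t$. Since $D_k(v)\le\ell$, (9) and (10) give $M_k(t)[v]\le C(\ell/t)^\gamma\ell$. Therefore $(\ell/t)^{1-\gamma}\le C\kappa$. □

In finite dimensions, $t_k$ cannot grow at an intermediate power over a long range.

**Lemma 6.** *Let $0<b<1$ and $C_1\ge1$. There is $\bar R$, depending only on $b$, $C_1$ and the usual constants, such that no index $k$ satisfies*

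$$C_1^{-1}R^b\le t_k(R)/\lambda_k\le C_1R^{1-b}\qquad\text{for all }1\le R\le\bar R. \tag{18}$$

**Proof.** Suppose that (18) holds. Omit $k$, and let constants depend also on $b$ and $C_1$. Let $v_R$ be the maximizer and $h(R)=t(R)/\lambda$.

Put $R'=\max\{1,2B[v_R]/t(R)\}$. Then $R'\le CR$ by Lemma 5(i), and testing $v_R$ gives $t(R')\ge t(R)/2$. If $CR\le\bar R$, it follows that $h(R)\le2C_1R'^{\,1-b}$. For $R$ above a constant this forces $R'>1$, and then

$$B[v_R]\ge c\lambda h(R)^{2+b}.$$

Let $R\le\tilde R$ be two such values. Optimality gives $2Bv_R=-Rg(x+v_R)$. By Lemma 5(i) and (11),

$$|g(x+v_R)^Tv_{\tilde R}|\le|g(x)^Tv_{\tilde R}|+|(g(x+v_R)-g(x))^Tv_{\tilde R}|\le Ct(\tilde R).$$

Hence

$$\frac{|v_R^TBv_{\tilde R}|}{(B[v_R]B[v_{\tilde R}])^{1/2}}\le CR\,h(\tilde R)^{-b/2}\le CR\tilde R^{-b^2/2}.$$

If $\bar R$ is large enough, we can choose $n+1$ values of $R$ for which all these cosines are below $1/n$. The normalized Gram matrix is then strictly diagonally dominant. This gives $n+1$ independent vectors in $\mathbb R^n$, a contradiction. □

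## 4. Global linear convergence property

**Assumption 2.** Assumption 1 and inequality (6) hold.

Large eigenvalues of $B_k$ and $J_k$ permit very short steps, and very short steps can create new large eigenvalues. Condition (6) makes this feedback a contraction. We use it to divide the run into blocks controlled by a potential. If convergence were slow, most iterations would lie in long blocks, and one of them would satisfy (18).

By (6), $\gamma<1/2$. Fix $\nu\in(\mu,1)$ with $\gamma(2+\nu)<1$, and put

$$\theta=\frac{1+\nu}{1-\gamma},\qquad m=\frac3\nu.$$

Then $\theta\gamma<1$, so we can fix $\varepsilon>0$ with

$$\theta\gamma\le1-2\varepsilon,\qquad(1+2\varepsilon)\mu\le\nu-2\varepsilon. \tag{19}$$

### 4.1. The potential

We compare $Q_k$ with the forms

$$N_k(R,t)=RM_k(t)\oplus R^\nu M_k(t)^{-1},\qquad N_k(R)=N_k(R,t_k(R)).$$

If $1\le t'/t\le R'/R$, then (10) and (19) give

$$c(R/R')^2N_k(R',t')\preceq N_k(R,t)\preceq C(R/R')^\varepsilon N_k(R',t'). \tag{20}$$

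In particular, (20) compares $N_k(R)$ with $N_k(R')$ whenever $R\le R'$.

Let $A\ge1$ be a parameter. No constant in Lemmas 7–10 depends on $A$. For $0\le j\le2n$ define

$$R_j(k)=\inf\{R\ge A:\ Q_k\preceq N_k(R)\text{ on some subspace of dimension }j\},$$

$$E_j(k)=R_j(k)\,t_k(R_j(k))^m.$$

Thus $A=R_0(k)\le\dots\le R_{2n}(k)<\infty$. By (20), $Q_k\preceq CN_k(R_j(k))$ on some subspace of dimension $j$. The potential will be a weighted sum of the numbers $\log E_j(k)$.

**Lemma 7.** *Let $R\ge A$ and $\chi,\Gamma\ge1$. Suppose that $t_k(R)\le t/\Gamma$ and that $Q_k\preceq\chi N_k(R,t)$ on a subspace of dimension $j$. Then*

$$E_j(k)\le C\chi^C\Gamma^{-1}Rt^m.$$

**Proof.** Replace $(R,t)$ by $(hR,ht)$ with $h=(C\chi)^{1/\varepsilon}$. This preserves $t_k(R)\le t/\Gamma$ and multiplies $Rt^m$ by $C\chi^C$. By (20), it replaces $\chi$ by as small a constant as we wish.

Now choose $R'\ge R$ so that $t'=t_k(R')$ satisfies $R'^{\,\nu}t'=R^\nu t$. Then $t'\le t$, and (10) gives $N_k(R,t)\preceq CN_k(R')$. Hence $R_j(k)\le R'$, and

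$$E_j(k)\le R't'^{\,m}=(R/R')^2Rt^m.$$

Finally, $t'\le(R'/R)t/\Gamma$, so $\Gamma\le(R'/R)^{1+\nu}\le(R'/R)^2$. □

### 4.2. Blocks of iterations

Fix an index $\bar k\ge1$ with $g_{\bar k}\ne0$, put $T=\lfloor A^\varepsilon\rfloor$, and let $L\ge1$ be a constant chosen below. Starting from $0$, we divide $[0,\bar k)$ into consecutive blocks.

For a block starting at $k$, write

$$R_j=R_j(k),\qquad \hat t_j=t_k(R_j),\qquad \hat N_j=N_k(R_j).$$

For $i>k$, let $\kappa_j(i)$ be the least $\kappa\ge1$ such that

$$Q_k\preceq\kappa\,(Q'_i+\hat N_j). \tag{21}$$

We have $\kappa_j(i)\le C\kappa_0(i)$ by (20), and $\kappa_{2n}(i)\le C$.

Call $i>k$ *calm* if $\kappa_0(i)\le L$ and $t_i(R_j)\ge\hat t_j/L$ for every $j$. The index $k$ also counts as calm. The block is $[k,l)$, where $l>k$ is the first index that is not calm or equals $\min\{k+T,\bar k\}$. Constants $C_L$ may depend also on $L$.

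**Lemma 8.** *There is $A_0(L)$ such that the following holds for $A\ge A_0(L)$. Fix $j$ and put $R=R_j$, $t=\hat t_j$, $N=\hat N_j$, $M=M_k(t)$. For $k\le i<l$ and $\kappa=\kappa_j(i+1)$,*

(a) $Q_i+N\preceq3(Q_k+N)$ *and* $B_i[x_i-x_k]\le Rt$;

(b) $D_k(x_{i+1}-x_k)+(f_k-f_{i+1})+t_{i+1}(R)\le C\kappa^2t$;

(c) $t/\delta_i\le C_L\kappa^2R^\theta$ *and* $\lambda_{i+1}\le C_L\kappa^5R^\nu t$;

(d) $y_iy_i^T/\delta_i\preceq C_L\kappa^2R^{1-2\varepsilon}M$ *and* $S_i\preceq C_L\kappa^2R^{-2\varepsilon}(Q_i+N)$.

**Proof.** We use induction on $i$.

(a) For $k\le h<i$ the index $h+1$ is calm, so $\kappa_j(h+1)\le CL$. By (14), (15), and (b), (d) at $h$,

$$Q_{h+1}+N\preceq(1+C_LR^{-2\varepsilon})(Q_h+N),$$

$$B_{h+1}[x_{h+1}-x_k]\le B_h[x_h-x_k]+C_LR^{1-2\varepsilon}t.$$

There are at most $T\le R^\varepsilon$ such steps. Thus (a) holds if $A^\varepsilon\ge C_L$.

(b) Let $w$ be either $0$ or the maximizer for $t_{i+1}(R)$. Put $v=x_{i+1}+w-x_k$ and $\ell=-g_k^Tv$. Then

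$$\ell=D_k(v)+(f_k-f_{i+1})+\big(f_{i+1}-f(x_{i+1}+w)\big).$$

The last term is $0$ in the first case and $t_{i+1}(R)+B_{i+1}[w]/R$ in the second. Since $B'_{i+1}s_i=0$, part (a) gives

$$B'_{i+1}[v]\le2B_i[x_i-x_k]+2B_{i+1}[w]\le2R(t+\ell).$$

Now (21) and Lemma 5(ii) give $\ell\le C\kappa^2t$. The two choices of $w$ prove (b).

(c) Omit $i$ from $s,y,\delta$. Since $i$ is calm, part (b) at $i-1$ and Lemma 3 show that $t_i(R)$ is within a factor $C_L$ of $t$, and $M_i(t)$ within a factor $C_L$ of $M$. For $i=k$ this is trivial.

By Lemma 5(i), a multiple $u$ of the maximizer for $t_i(R)$ satisfies $g_i^Tu=-1$, $M[u]\le C_L/t$ and $B_i[u]\le C_LR/t$. Hence (17) gives

$$\frac{ss^T}{\delta^2}\preceq\frac{C_L}{t}\,(M^{-1}+RJ_i). \tag{22}$$

By (a), (21) and $J'_{i+1}[y]\le\delta$,

$$J_i[y]\le6\kappa\,(\delta+R^\nu M^{-1}[y]). \tag{23}$$

Suppose first that $\delta\ge t$. Then $\delta\le C\kappa^2t$ by (12) and (b). From (10) and (13),

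$$yy^T/\delta\preceq C_L\kappa^2M,\qquad ss^T/\delta\preceq C_L\kappa^2M^{-1}. \tag{24}$$

If instead $\delta<t$, the same two relations give

$$yy^T/\delta\preceq C_L(t/\delta)^\gamma M,\qquad ss^T/\delta\preceq C_L(t/\delta)^\mu M^{-1}. \tag{25}$$

In this case, evaluate (22) at $y$ and use (12), (23) and (25). We obtain

$$(1-c_2)^2\le C_L\kappa R^{1+\nu}(\delta/t)^{1-\gamma}.$$

This proves the first bound in (c), which is trivial for $\delta\ge t$. In both cases $M^{-1}[y]\le C_L\kappa^4t$, so (16) and (23) prove the second bound.

(d) For $\delta\ge t$ use (24). For $\delta<t$, the bound on $yy^T/\delta$ follows from (25), (c) and (19).

It remains to bound $ss^T/\delta$. If $tR^{-1-2\varepsilon}\le\delta<t$, then (25) and (19) bound it by $C_LR^{\nu-2\varepsilon}M^{-1}$. If $\delta<tR^{-1-2\varepsilon}$, then (22) bounds it by $C_LR^{-2\varepsilon}(M^{-1}+J_i)$.

The constants do not accumulate in the induction, because (b) uses only (a), while (c) and (d) use only (a) and (b). □

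The next lemma shows that an increase of $E_{j-1}$ is paid for by a decrease of $E_j$, up to a loss at the next level.

**Lemma 9.** *Let $A\ge A_0(L)$. For a block $[k,l)$, put $\kappa_j=\kappa_j(l)$ and $\Gamma_j=\max\{1,\hat t_j/t_l(R_j)\}$. Then, with constants independent of $L$,*

$$E_j(l)\le C\kappa_j^C\,\Gamma_j^{-1}E_j(k)\qquad(0\le j\le2n), \tag{26}$$

$$E_j(l)\le C\kappa_j^C\,\kappa_{j-1}^{-\varepsilon/2}E_j(k)\qquad(1\le j\le2n). \tag{27}$$

**Proof.** Write $Q=Q_k$ and $Q'=Q'_l$. By (15) and Lemma 8(a), for every $j$,

$$Q'\preceq3(Q+\hat N_j). \tag{28}$$

Also $Q_{l-1}+\hat N_j\preceq6\kappa_j(Q'+\hat N_j)$ by Lemma 8(a) and (21). Enlarge $A_0(L)$ so that $C_LA^{-\varepsilon}\le1$. Then (15) and Lemma 8(d) give

$$Q_l\preceq C\kappa_j^3\,(Q'+R_j^{-\varepsilon}\hat N_j). \tag{29}$$

For a suitable $t'=C\kappa_j^2\hat t_j\ge\hat t_j$, Lemmas 8(b) and 3 give

$$t_l(R_j)\le t'/\Gamma_j,\qquad \hat N_j\preceq C\kappa_j^2N_l(R_j,t'). \tag{30}$$

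There is a subspace of dimension $j$ on which $Q\preceq C\hat N_j$. On it, (28)–(30) give $Q_l\preceq C\kappa_j^5N_l(R_j,t')$. Lemma 7 proves (26).

For (27), put $\Lambda=\kappa_{j-1}/\kappa_j$. In view of (26), we may assume that $\Lambda$ exceeds a large constant. By (20) and (21), $\Lambda\le C(R_j/R_{j-1})^2$. Therefore

$$R_j\ge c\Lambda^{1/2}A,\qquad \hat N_{j-1}\preceq C\Lambda^{-\varepsilon/2}\hat N_j. \tag{31}$$

Since $\kappa_{j-1}>1$, there is a vector $v$ with

$$Q[v]=\kappa_{j-1},\qquad Q'[v]+\hat N_{j-1}[v]=1.$$

Let $W$ be a subspace of dimension $j-1$ on which $Q\preceq C\hat N_{j-1}$. By (28), also $Q'\preceq C\hat N_{j-1}$ on $W$. For $u=w+\xi v$ with $w\in W$ and $\xi\in\mathbb R$, it follows that

$$Q[w]+Q'[u]\le C(\hat N_{j-1}[u]+\xi^2). \tag{32}$$

Using (21) at level $j$, we get

$$\kappa_{j-1}\xi^2=Q[u-w]\le2\kappa_j(Q'[u]+\hat N_j[u])+2Q[w]\le C\kappa_j(\hat N_j[u]+\xi^2).$$

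As $\Lambda$ is large, $\xi^2\le C\hat N_j[u]/\Lambda$. In particular $u=0$ forces $\xi=0$, so $W+\mathbb Rv$ has dimension $j$.

On this subspace, (31) and (32) give $Q'\preceq C\Lambda^{-\varepsilon/2}\hat N_j$. By (29)–(31), on the same subspace,

$$Q_l\preceq C\kappa_j^5\Lambda^{-\varepsilon/2}N_l(R_j,t')\preceq C\kappa_j^5N_l(R,t'),\qquad R=\max\{A,\Lambda^{-\varepsilon/2}R_j\}.$$

Here $t_l(R)\le t'$, and $R\le C\Lambda^{-\varepsilon/2}R_j$ by (31). Lemma 7 proves (27). □

To measure the initial matrix, let $\chi_0\ge1$ be the least number such that

$$\Delta_0/\chi_0\le B_0[v]\le\chi_0\Delta_0\qquad\text{whenever }D_0(v)=\Delta_0.$$

Put $U=1+\log(\chi_0\Delta_0/\Delta_{\bar k})$.

**Lemma 10.** *The constant $L$ can be chosen so that, for every $A\ge A_0(L)$, there are at most $C(\bar kA^{-\varepsilon}+U)$ blocks. In each block $[k,l)$,*

$$\sum_{k<i<l-1}\Big(\frac{\delta_i}{t_i(A)}+\frac{t_i(A)}{A\lambda_i}\Big)\le C,\qquad \lambda_i\le CA^{\nu+\theta}\delta_i\quad(k<i<l-1). \tag{33}$$

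**Proof.** Let $\Phi_k=\sum_{j=0}^{2n}G^j\log E_j(k)$, where $G\ge m+1$ is a constant. Use (26) for $j=0$, and the geometric mean of (26) and (27) for $j\ge1$. For $j<2n$, the coefficient of $\log\kappa_j$ in the resulting bound is at most $G^j(C-\varepsilon G/4)$. Choose $G$ to make this at most $-1$. Since $\kappa_{2n}\le C$,

$$\Phi_l-\Phi_k\le C-\log\kappa_0-\t'frac12\sum_j\log\Gamma_j,$$

where $C$ is independent of $L$.

If $l$ is not calm, the right side is at most $C-\frac12\log L$. Fix $L$ to make this at most $-1$. From now on $C_L$ is an ordinary constant. At most $\bar k/T+1$ blocks have a calm endpoint $l$, and each raises $\Phi$ by at most $C$. The count therefore follows once we show that $\Phi_0-\Phi_{\bar k}\le CU$.

By (9), $Q_0\preceq C\chi_0N_0(A,\Delta_0)$. Lemma 7 gives $E_j(0)\le C\chi_0^CA\Delta_0^m$.

At the index $\bar k$, put $X=R_{2n}(\bar k)/A\ge1$. Lemma 5(ii), with $v=x^*-x_{\bar k}$, gives $t_{\bar k}(AX)\ge c\Delta_{\bar k}$. Hence $t_{\bar k}(A)\ge c\Delta_{\bar k}/X$, and

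$$E_{2n}(\bar k)\ge cXA\Delta_{\bar k}^m,\qquad E_j(\bar k)\ge cX^{-m}A\Delta_{\bar k}^m.$$

Because $G\ge m+1$, the total coefficient of $\log X$ in the lower bound for $\Phi_{\bar k}$ is nonnegative. This proves $\Phi_0-\Phi_{\bar k}\le CU$.

For (33), apply Lemma 8 with $j=0$ and $t=t_k(A)$. For $k\le i<l$ we have $t_i(A)\asymp t$ and $f_k-f_i\le Ct$. Thus (12) bounds the sum of $\delta_i/t_i(A)$, and Lemma 8(c) gives the bound on $\lambda_i$.

To bound the remaining sum, cut the block into maximal consecutive pieces such that $f_h-f_i\le t_h(A)/2$ throughout the piece starting at $h$. There are at most $C$ pieces. For one such piece, let $z-x_h$ be the maximizer for $t_h(A)$, and put $v_i=z-x_i$. Then

$$-g_i^Tv_i\ge f_i-f(z)\ge ct,\qquad M_k(t)[v_i]\le Ct,\qquad B_h[v_h]\le CAt.$$

Sum (14) over the piece, using $(g_i^Tv_i)^2/\lambda_i\le B_i[v_i]$ at its last index. By Lemma 8(d),

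$$\sum_i t^2/\lambda_i\le CAt+CTA^{1-2\varepsilon}t\le CAt.$$

This completes (33). □

### 4.3. The convergence theorem

**Theorem 11.** *Under Assumption 2, there is $\rho<1$, depending only on $n,p,q,K,c_1,c_2,\underline\beta,\bar\beta$, such that every iterate satisfies*

$$f_k-f(x^*)\le3\chi_0\,\rho^k\,(f_0-f(x^*)).$$

*Unless the method terminates at $x^*$, the iterates converge to $x^*$ R-linearly.*

**Proof.** Let $\mathcal A=\{A_1,2A_1,4A_1,\dots,A_2\}$, where the constants $A_1\ge A_0(L)$ and $A_2$ are chosen below in that order. Suppose that $U\le\bar kA_2^{-\varepsilon}$. Then each $A\in\mathcal A$ produces at most $C\bar kA^{-\varepsilon}$ blocks.

For each $A$, discard the first and last index of every block, and every index whose term in the sum (33) exceeds $A^{-\varepsilon/2}$. The total number discarded is at most

$$C\bar k\sum_{A\in\mathcal A}A^{-\varepsilon/2}\le C\bar kA_1^{-\varepsilon/2},$$

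with $C$ independent of $A_2$. Fix $A_1$ so that this is less than $\bar k$. Some index $i$ remains, and it satisfies

$$A^{\varepsilon/2}\delta_i\le t_i(A)\le A^{1-\varepsilon/2}\lambda_i\quad(A\in\mathcal A),\qquad \lambda_i\le CA_1^{\nu+\theta}\delta_i.$$

By the monotonicity of $t_i(R)$ and $t_i(R)/R$, the inequalities in (18) hold on $[1,A_2]$, with $b=\varepsilon/2$ and $C_1$ independent of $A_2$. Choosing $A_2\ge\bar R$ contradicts Lemma 6.

Hence $U>\bar kA_2^{-\varepsilon}$ for every $\bar k$. This is the asserted bound with $\rho=\exp(-A_2^{-\varepsilon})$. Finally, (5) at $x^*$ shows that $\|x-x^*\|^q=O(f(x)-f(x^*))$ on the initial level set. □

Propositions 1 and 2 give the following consequences.

**Corollary 12.** *For $\vartheta\ge0$, the method (1)–(4) terminates or converges R-linearly, from every $x_0$ and SPD $B_0$, on each of the following functions, provided its level sets are bounded.*

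(i) *The function $\sum_i\|P_ix-d_i\|^a+d^Tx$ with $4/3<a<\infty$. Here $\rho$ depends only on $n$, $a$ and the parameters of the algorithm, and not on the data or the number of terms.*

(ii) *Any finite sum of convex polynomials and terms $\|P_ix-d_i\|^{a_i}$ with $a_i\ge3/2$.*

(iii) *Any convex $C^1$ function satisfying $|\psi|\le\tau s^Ty$ for all pairs of points, with $\tau<\sqrt2-1$.*

## 5. Sharpness of the threshold

Write $a'=a/(a-1)$ for the conjugate exponent. The left side of (6) equals $p'-q'$. We first construct a sequence of points and gradients, and then a function that generates it. The basic step keeps $H_k$ diagonal in a moving basis.

**Lemma 13.** *Let $H=\sum_jh_jb_jb_j^T$, where the $b_j$ form a basis and $h_j>0$. Put $\pi_j=g^Tb_j$. Suppose that $\pi_i>0$ and that at most one other coordinate $\pi_o$ is nonzero. Set*

$$\zeta=\frac{h_o\pi_o^2}{h_i\pi_i^2},\qquad b_i^+=b_i+\frac{h_o\pi_o}{h_i\pi_i}b_o.$$

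*Choose $\ell>0$ and numbers $\pi_j^+$ for $j\ne i$. Let $s=-\ell b_i^+$, and define $g_+$ by $g_+^Tb_i^+=0$ and $g_+^Tb_j=\pi_j^+$.*

*Then $s$ is a positive multiple of $-Hg$ and $g_+^Ts=0$. The BFGS update is $H_+=\sum_jh_j^+b_j^+(b_j^+)^T$, where*

$$b_j^+=b_j+\frac{\pi_j^+-\pi_j}{(1+\zeta)\pi_i}b_i^+\quad(j\ne i),\qquad h_i^+=\frac{\ell}{(1+\zeta)\pi_i},\qquad h_o^+=(1+\zeta)h_o,$$

*and the other weights are unchanged. Moreover $g_+^Tb_j^+=\pi_j^+$ for $j\ne i$.*

**Proof.** We have $Hg=h_i\pi_ib_i^+$ and $s^Ty=\ell(1+\zeta)\pi_i$. With $P=I-sy^T/s^Ty$, the update is $H_+=PHP^T+ss^T/s^Ty$. Substitute $Pb_j=b_j^+$ for $j\ne i$ and $Pb_i=-(h_o\pi_o/(h_i\pi_i))b_o^+$. □

**Theorem 14.** *Let $1<p\le2\le q<\infty$ and $p'-q'>2$. There are a convex $C^1$ function of type $(p,q)$ on $\mathbb R^4$ with bounded level sets, a point $x_0$ and an SPD matrix $B_0$ for which BFGS with exact line searches satisfies*

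$$f_k-f(x^*)\ge\exp(-C\log^2k)\qquad(k\ge2)$$

*for some $C$. The steps satisfy (1) for every $c_2$ and all sufficiently small $c_1$.*

**Proof.** Put $\varkappa=(p'-2)/q'>1$. The run consists of cycles with parameters $F=F_0\varkappa^{j/2}$, $j=0,1,\dots$, where $F_0$ is large. The notation $o(1)$ refers to $F_0\to\infty$, uniformly over the run.

*The iterates.* After relabeling, each cycle starts with

$$h_1,h_2\le e^{-F},\qquad h_3=h_4=1. \tag{34}$$

Put $\omega=F^{-2}$, and let $\bar r$ be the largest integer with $\omega^{\bar rq'+4}\ge e^{-F}$. Thus $\bar r\asymp F/\log F$.

The cycle contains *inner* steps $r=1,\dots,\bar r$, in which the index $i$ of Lemma 13 alternates between $3$ and $4$. They form two phases:

- The first $\bar r-2$ inner steps have $o=1$ and exponent $a=q$.
- The last two have $o=2$ and exponent $a=p$.

Each phase has a size $\sigma$, and we put $\varrho=\sigma/100$. At inner step $r$ the nonzero gradient coordinates and the length are

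$$\pi_o=\sigma,\qquad \pi_i=\varrho\,\omega^r,\qquad \ell=\varrho\,\omega^{r/(a-1)}.$$

We choose the $\pi_j^+$ to prepare the next inner step. After the last inner step of a phase, we leave only the coordinate $\pi_o=\sigma$.

The phase ends with an *outer* step along this coordinate, with $\ell=\sigma$. It has $\zeta=0$ and resets the corresponding weight to $1$. Its new gradient coordinates prepare the first step of the next phase, whose size is $\omega\sigma$. The run starts from the standard basis, equality in (34), and $\sigma=1$.

We check by induction that $\zeta\le\omega$ at every inner step. Step $r$ produces the weight $\omega^{r(a'-2)}/(1+\zeta)$. The weight it uses is either $1$, when $r\le2$, or was produced at step $r-2$ of the first phase. Hence

$$h_i\ge\tfrac12\omega^{r(q'-2)+2},\qquad h_o\le(1+\omega)^{\bar r}e^{-F}\le2e^{-F}.$$

It follows that

$$\zeta\le4\cdot10^4e^{-F}\omega^{-rq'-2}\le4\cdot10^4\omega^2\le\omega.$$

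At the end of the cycle, $h_1=h_2=1$ and

$$h_3,h_4\le\omega^{(\bar r-1)(p'-2)}\le F^Ce^{-\varkappa F}\le e^{-\sqrt\varkappa F}.$$

Thus (34) holds for the next cycle. This is where $p'-q'>2$ is used.

Each step multiplies the basis matrix by $I+O(\omega)$. The sum of $\omega$ over all steps is $O(1/F_0)$, so every basis is within $o(1)$ of the standard one. Consequently each step has

$$s=-\ell(e_i+o(1)),\qquad y=-\pi_i(e_i+o(1)),$$

where $e_i$ is a coordinate vector.

The steps are summable. Translate so that $x_k\to0$. For each phase, let $z$ be the point at which its outer step begins, and let $g_z$ be the gradient assigned there. Successive phase sizes, and successive inner lengths within a phase, have ratio $o(1)$. Summing the steps gives

$$z=\sigma(e_o+o(1)),\qquad g_z=z+o(\sigma). \tag{35}$$

Likewise, if an inner step of that phase starts at $x_k$, then

$$x_k-z=\ell(e_i+o(1)),\qquad g_k-g_z=\pi_i(e_i+o(1)). \tag{36}$$

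*The function.* Let $\Theta$ be a smooth cutoff equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$. Put

$$\varphi_a(r)=\frac{r^a-1}{a}-\frac{r^2-1}{2}\quad(0\le r\le1),\qquad \varphi_a(r)=0\quad(r>1).$$

Start from $\|x\|^2/2$, and add for each phase the term

$$\Theta(\|x-z\|/\sigma)\,(g_z-z)^T(x-z)+\varrho^2\varphi_a(\|x-z\|/\varrho).$$

These terms have disjoint supports. In the ball $\|x-z\|\le\varrho$, the gradient becomes

$$g_z+(\|x-z\|/\varrho)^{a-2}(x-z).$$

By (36), the assigned gradient at an inner iterate $x_k$ exceeds this by a vector $d_k=o(\pi_i)$. Add also

$$\Theta(\|x-x_k\|/\ell)\,d_k^T(x-x_k)$$

for every inner step. These corrections have disjoint supports, each containing just one iterate. The resulting function $f$ is $C^1$, with $g(0)=0$ and $g(x_k)=g_k$ for all $k$.

Let $w(x)=(\|x-z\|/\varrho)^{a-2}$ in each ball $\|x-z\|\le\varrho$, and let $w(x)=1$ elsewhere. By (35) and the identity $\pi_i/\ell=(\ell/\varrho)^{a-2}$, all the cutoff terms have Hessians of size $o(w(x))$. Therefore

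$$\nabla^2f(x)\asymp w(x)I$$

away from the origin, the centers and the boundaries of the balls. The weight $w$ is integrable on segments, since $a>1$ and the radii are summable. Hence $f$ is strictly convex, with minimizer $0$. It equals $\|x\|^2/2$ outside a bounded set.

*The type.* We claim that

$$D_x(v)\asymp\|v\|^2\min\Big\{1,\frac{\|x-z\|+\|v\|}{\varrho}\Big\}^{a-2} \tag{37}$$

if $x$ lies in the ball about $z$, and that $D_x(v)\asymp\|v\|^2$ if $x$ lies in no ball.

If the segment $[x,x+v]$ meets at most one ball, this follows from (8). Suppose that it meets several. The balls of radii $3\varrho$ are disjoint. For each ball that it meets, the segment therefore spends length at least $2\varrho$ in the surrounding shell, where $w=1$. Its chord in the ball has length at most $2\varrho$, and the integral of $w$ over that chord is at most $C\varrho$. So $w=1$ on at least half of the segment, and its mean is at most $C$. This gives $D_x(v)\asymp\|v\|^2$, in agreement with (37).

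The claim implies (5), because $p\le a\le q$.

*The rate.* By Lemma 13, the sequence is a BFGS run on $f$ with exact line searches. By (7),

$$f_k-f_{k+1}=D_{x_{k+1}}(-s_k)\ge c\,s_k^Ty_k=-c\,g_k^Ts_k,$$

so (1) holds for small $c_1$.

During a phase, $f_k-f(0)\ge D_0(z)\ge c\sigma^2$, where $D_0$ is here the remainder at the origin. In cycle $j\ge1$ we have $\log(1/\sigma)=O(j^2)$. On the other hand, the length of the preceding cycle gives $k\ge e^{cj}$. The stated lower bound follows. □

## 6. Conclusion

The relative size of the function-value correction defines an affine invariant class of convex functions whose curvature may vanish or become infinite. On members with bounded level sets, BFGS and the modified methods (3), including MBFGS-T, converge R-linearly when $p'-q'<2$. When $p'-q'>2$, the BFGS method can lose linear convergence in four variables, even with exact line searches. For $q=2$ the threshold is $p=4/3$.

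The case $p'-q'=2$ remains open. The function in Theorem 14 is not a regression objective, so it does not decide $\ell_p$ regression for $p\le4/3$. Nor does it show that $\sqrt2-1$ is the best constant in Corollary 12(iii). Finally, the value of $\rho$ supplied by the proof is extremely close to $1$, and its true dependence on the dimension is unknown.
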